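# Online Algorithms for Optimizing Bandwidth Costs under a Latency Target

Claude

*Autonomous unpublished manuscript*

Abstract— **A Content Delivery Network (CDN) must keep its bandwidth bill low while serving every end-user from a nearby Internet Service Provider (ISP). Adler, Sitaraman, and Venkataramani gave optimal online algorithms for cost alone, and asked for algorithms that also account for performance. We answer this question for maximum and average contracts when traffic is splittable, latencies form a metric, and all end-users have the same latency target. The offline optimum must meet the target and the ISP capacities exactly. The online algorithm may exceed the target by a factor $\alpha$ and the capacities by a factor $1+\eta$. First, we show that for $\alpha\ge3$ and $0<\eta\le1$ the best competitive ratio over all networks is $\Theta(\log(2+\frac1{\alpha\eta}))$, independently of the number of ISPs, the prices, and the length of the billing period. Next, we show that no such bound exists if $\alpha<3$ or $\eta=0$. Finally, we show that the best ratio tends to $\frac e{e-1}$ as $\alpha\eta$ grows, which is the optimal ratio without any latency constraint. When capacities never bind, we obtain a ratio arbitrarily close to 2 already at $\alpha=3$.**

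## I. Introduction

A CDN buys bandwidth from many ISPs and decides every few minutes how much traffic each of them will carry. Under an AVG contract it pays for its average traffic over the billing period, and under a MAX contract it pays for its peak. Raising the peak at a MAX ISP amounts to buying bandwidth for the rest of the period, while using an AVG ISP amounts to renting it. Adler, Sitaraman, and Venkataramani [1], [2] showed that these decisions can be made online at an expected cost within a factor $\frac e{e-1}$ of the offline optimum, provided that any ISP may serve any end-user.

A CDN cannot route so freely, since its purpose is to deliver content quickly. Accordingly, [1] names the joint optimization of cost and performance as the final objective of this line of work. A latency constraint adds a new difficulty, which is deciding *where* to buy. Bandwidth bought for today's peak may be too far from tomorrow's, and one distant ISP can replace another only if traffic can be shifted along a chain of ISPs between them. An offline solution can exploit such chains, while an online algorithm does not know which of them will be needed.

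This paper determines, up to a constant factor, what this uncertainty costs. The answer is governed by the product of the slack allowed in latency and the slack allowed in capacity.

### A. Prior Work

The closest work is [1], whose MAX and AVG contracts we adopt. Cost and performance under percentile billing have been studied through optimization models and experiments [3], [4], [5]. Competitive algorithms for peak charges also arise in energy procurement [6], [7], where there is no choice of location. We know of no earlier competitive ratio for the latency-constrained problem that is independent of the size of the network.

Online covering methods [8], [9] handle general restrictions on who may serve whom, with ratios logarithmic in the size of the instance. Online facility location [10], [11] uses a metric, but adds distance to the cost, and its optimal ratio also grows with the input. Extra capacity gives constant ratios for online transportation [12], where capacity is neither bought nor reused.

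We borrow several ideas. Multiplicative spending and the binary tree lower bound come from online covering [8], [9]. The exponential buying schedule and the lower bound of $\frac e{e-1}$ come from ski rental [13], [9]. Tripling a radius is familiar from bottleneck problems [14], and our grouping of prices uses the shifting technique [15].

### B. Our Contributions

Let $\rho(\alpha,\eta)$ be the best competitive ratio attainable on all metric networks with MAX and AVG contracts and splittable traffic, when the common latency target may be exceeded by a factor $\alpha$ and capacities by a factor $1+\eta$. In Section II, we describe how a routing can be compared with the offline optimum. In Section III-B, we give a deterministic algorithm and a matching lower bound, which show that

$$\rho(\alpha,\eta)=\Theta\Big(\log\Big(2+\frac1{\alpha\eta}\Big)\Big)\qquad(\alpha\ge3,\ 0<\eta\le1).$$

We also show that $\rho(\alpha,\eta)=\infty$ if $\alpha<3$ or $\eta=0$, so both relaxations are necessary.

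In Section III-C, we give a second deterministic algorithm. In the same range of parameters, and for $\alpha\eta\ge1$, it yields

$$\frac e{e-1}\le\rho(\alpha,\eta)\le\frac e{e-1}+O\big((\alpha\eta)^{-1/4}\big).$$

Thus the guarantee of [1] can be approached on every network, with relaxations that depend only on the desired accuracy. A natural approach would be to partition the network into clusters and run the algorithm of [1] in each. In general metrics, however, such partitions lose a factor logarithmic in the number of points [16]. We avoid them by constructing, backwards in time, prices that vary slowly across the network.

In Section IV, we consider capacities that never bind, capacities that may not be exceeded, and targets that differ between end-users. Our results concern competitive ratios. The algorithms perform finitely many flow computations per interval, but we do not claim polynomial running time.

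### C. Problem Description

*1) Network Contracts:* There are $m$ ISPs and finitely many *regions* of end-users. Each is located at a point of a metric space with distance $d$, and several may share a point. We scale distances so that the latency target is 1.

The billing period has $M$ intervals. ISP $j$ has capacity $P_j>0$, and its load in interval $t$ is denoted by $y_t(j)$. A MAX ISP charges $c_j>0$ times its *threshold* $\max_t y_t(j)$. An AVG ISP charges $a_j\sum_t y_t(j)$, where $a_j\ge0$ is its unit cost divided by $M$. We write $c_{\min}$ for the least MAX price, or 1 if there is no MAX ISP.

*2) The Bandwidth Cost Minimization Problem:* In interval $t$, region $i$ has demand $b_t(i)\ge0$, which may be split arbitrarily among ISPs. A routing has *stretch* $\alpha\ge1$ if every region is served only by ISPs within distance $\alpha$. It has *headroom* $\eta\ge0$ if all loads satisfy $y_t(j)\le(1+\eta)P_j$. We consider inputs that can be routed with stretch 1 and headroom 0, and let $C_{OPT}$ be the least cost of such a routing.

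An online algorithm knows the network and the contracts, and routes each interval before seeing later demands. It is $\rho$-competitive if its expected cost is at most $\rho\,C_{OPT}$ on every input. We define $\rho(\alpha,\eta)$ as the infimum of the ratios attainable with stretch $\alpha$ and headroom $\eta$ on all networks and for all $M$.

The cost is convex in the routing. Hence a randomized algorithm can be made deterministic, at no extra cost, by using its expected routing. (The deterministic lower bound of 2 in [1] relies on indivisible traffic.)

We omit $t$ when the interval is fixed. For a set $S$ of regions, $b(S)$ is its total demand and $N_\alpha(S)$ is the set of ISPs within distance $\alpha$ of some region of $S$. We write $u^+=\max\{u,0\}$.

## II. The Offline Solution

The offline problem is a linear program, with a variable for each threshold and for the traffic of each region at each nearby ISP in each interval. Fix an optimal solution OPT. Let $x_k^*$ be its threshold at MAX ISP $k$, and split its cost as $C_{OPT}=C_{Max}+C_{Avg}$, where $C_{Max}=\sum_k c_kx_k^*$.

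Fix an interval and a set $S$ of regions. Let $f^*(i,k)$ be the traffic that OPT assigns from $i\in S$ to ISP $k$, and let $y_k^*=\sum_{i\in S}f^*(i,k)$. The following lemma compares another routing with $f^*$.

**Lemma 1:** Let $f$ route part of the demand of $S$ with stretch 1, producing loads $y_j$ and leaving $z_i$ unrouted at region $i$. There is a collection of weighted simple *exchange paths*, alternating between regions of $S$ and ISPs along arcs of length at most 1, with these properties.

1. The weight starting at region $i$ is $z_i$, and the weight starting at ISP $j$ is $(y_j-y_j^*)^+$. Every path ends at an ISP, and the weight ending at $k$ is $(y_k^*-y_k)^+$.
2. The weight visiting region $i$ is at most $b(i)$. The sum over paths of weight times number of arcs is at most $2b(S)$.
3. A small amount of traffic can be shifted in $f$ along any path, keeping stretch 1. This raises the load at the last vertex, lowers the load or unrouted demand at the first, and changes no other load or unrouted demand.

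*Proof:* Put flow $(f^*(i,j)-f(i,j))^+$ on the arc $i\to j$ and flow $(f(i,j)-f^*(i,j))^+$ on the arc $j\to i$. The net outflow is $z_i$ at region $i$ and $y_j-y_j^*$ at ISP $j$. Decompose this flow into paths and cycles, and discard the cycles. This gives property 1. At most $b(i)$ enters region $i$ and at most $b(i)$ leaves it, which gives property 2. For property 3, increase $f$ on the arcs leaving regions and decrease it on the arcs entering regions, where it is positive. □

## III. Online Algorithms

Our algorithms route traffic by a common procedure, and differ in their rules for buying bandwidth.

### A. The Price Clock

The algorithm keeps a *reservation* $x_j\le(1+\eta)P_j$ at each MAX ISP. Reservations start at zero and never decrease. To *spend* one unit of money on $j$ means to raise $x_j$ by $1/c_j$.

Within each interval, a clock $\tau$ starts at zero. An AVG ISP is *open* if $a_j\le\tau$, and *closed* otherwise. The available bandwidth $v_j$ is $x_j$ at a MAX ISP, $(1+\eta)P_j$ at an open ISP, and zero at a closed ISP. Define

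$$V(S)=\sum_{j\in N_\alpha(S)}v_j,\qquad D=\max_S\,\big(b(S)-V(S)\big).$$

By the max-flow min-cut theorem, the *deficiency* $D$ is the demand that cannot be routed into the available bandwidth with stretch $\alpha$. In each interval the algorithm does the following.

1) While $D>0$, it picks a maximizing set $S$ and performs a *step*. The step raises reservations according to the buying rule and advances the clock by some $\Delta>0$.
2) It computes a maximum flow of stretch $\alpha$ into the reservations. It then adds the AVG ISPs in order of increasing price, with capacities $(1+\eta)P_j$, augmenting to a maximum flow after each addition.

The step length $\Delta$ equals a constant $\Delta_0$ specified by the rule. It is cut short if an AVG ISP opens earlier or, in Section III-B, if a reservation reaches its limit earlier. Quantities associated with a step are evaluated at its start. In particular, $R$ denotes the sum of $y_k^*$ over the closed ISPs.

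**Lemma 2:** If the loops terminate, all demand is routed with stretch $\alpha$ and headroom $\eta$. The cost is at most the sum over steps of the *step cost*, defined as $\Delta D$ plus the money spent. Moreover, every finite initial sequence of steps satisfies $\sum\Delta R\le C_{Avg}$.

*Proof:* The final deficiency of each interval is zero, so all demand is routed. The MAX bill is at most the money spent.

The AVG bill of any routing in one interval is the integral, over $\tau\ge0$, of its load on the AVG ISPs with $a_j>\tau$. Augmenting paths never lower the load of an ISP. So for our routing this load equals the deficiency at $\tau$, computed with the interval's final reservations. For $\tau$ within a step this is at most that step's $D$, and after the last step it is zero. For OPT, the load is at least $R$ throughout the step. □

Each analysis below bounds $\sum\Delta\,b(S)$ by a fixed multiple of $C_{OPT}$ for every finite initial sequence of steps. This proves termination: within an interval, $b(S)$ is at least the smallest positive demand, and at most $m$ steps are shorter than $\Delta_0$.

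### B. An Online Algorithm of Optimal Order

Let $\alpha\ge3$ and $0<\eta\le1$. Set $\beta=(\alpha-1)/2$ and $\Delta_0=c_{\min}$. A MAX ISP is *full* if $x_j=(1+\eta)P_j$. Let $j(i)$ be a cheapest non-full MAX ISP within distance $\beta$ of region $i$, if there is one, and let $\gamma_i$ be its price. This price never decreases.

For each unit of money that region $i$ spends on $j$, it receives a *token* of type $j$. Tokens are divisible, and $T(i,j)$ denotes the number that it holds. A step of algorithm $A_{Log}$ does the following.

1) It calls region $i$ *active* if $j(i)$ exists and $i$ is within distance $1+\beta$ of $S$. It sets $\sigma_j=\sum_{i\text{ active}}T(i,j)/\gamma_i$ and $Q=\sum_j\sigma_j$.
2) It tentatively routes as much demand of $S$ as possible with stretch 1 into the capacities $(v_j-\sigma_j)/(1+\eta)$. Let $z_i$ be the demand left at $i$, and let $Z=\sum_{i\in S}z_i$.
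3) Each active region $i$ destroys a fraction $\Delta/\gamma_i$ of its tokens and spends twice the number destroyed on $j(i)$. If $i\in S$, it also spends a *seed* of $\Delta(z_i+\eta b(i))$ on $j(i)$.

The capacities in 2) are nonnegative. Indeed, $T(i,j)$ is at most the money that $i$ has spent on $j$, and $\gamma_i\ge c_j$ when it is positive. Thus $\sigma_j\le x_j$ at MAX ISPs, while $\sigma_j=0$ at AVG ISPs.

**Lemma 3:** In each step, $D+\eta b(S)+Q\le2Z$, and the step cost is at most $5\Delta Z$.

*Proof:* Every $j$ with $\sigma_j>0$ is within distance $1+2\beta=\alpha$ of $S$. So the tentative routing carries at most $(V(S)-Q)/(1+\eta)$, and

$$(1+\eta)Z\ge(1+\eta)b(S)-V(S)+Q=D+\eta b(S)+Q.$$

The step cost is at most $\Delta(D+Z+\eta b(S)+2Q)\le5\Delta Z$. □

**Theorem 4:** Let $\alpha\ge3$ and $0<\eta\le1$. Put $g=\lfloor(\alpha+1)/4\rfloor$ and $\zeta=\min\{1,g\eta\}$. Algorithm $A_{Log}$ has stretch $\alpha$, headroom $\eta$, and competitive ratio at most $10\big(2+\log_2(1+4/\zeta)\big)$.

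*Proof:* Apply Lemma 1 to the tentative routing of each step, and keep only the paths that start at regions. Let $p_k$ be their weight ending at $k$. Then $Z=\sum_kp_k$ and $p_k\le y_k^*$. If $p_k>0$, the tentative capacity of $k$ is exhausted, since otherwise more demand could be routed. In that case

$$p_k\le y_k^*-\frac{v_k-\sigma_k}{1+\eta}.\tag{1}$$

We bound $\sum\Delta p_k$ according to the state of $k$. MAX ISPs with $x_k^*=0$ always have $p_k=0$ and can be ignored.

*AVG ISPs.* By (1), $p_k=0$ if $k$ is open. Closed ISPs contribute at most $\sum\Delta R\le C_{Avg}$.

*Full MAX ISPs.* Use (1) and the inequality $u+u'-1\le uu'$ for $u,u'\in[0,1]$ to obtain

$$p_k\le\frac{x_k^*\,\sigma_k}{(1+\eta)P_k}.$$

Now $\sum\Delta\sigma_k$ is the number of tokens of type $k$ destroyed. At most $c_k(1+\eta)P_k$ are ever created. So the steps in which $k$ is full contribute at most $c_kx_k^*$.

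*Non-full MAX ISPs.* We mark some of the seed money with the name $k$. Consider a path of weight $\pi$ ending at a non-full $k$.

- If it contains at most $g$ regions, mark $\Delta\pi$ of the seed $\Delta z_i$ of its first region.
- Otherwise, mark $\Delta\eta\pi$ of the seed $\Delta\eta b(i)$ of each of its last $g$ regions.

These regions lie in $S$ and within distance $2g-1\le\beta$ of $k$, so they are active. By Lemma 1, no money needs to be marked twice. At least $\Delta\zeta p_k$ is marked with $k$ in the step.

Tokens inherit the mark of the money that created them. Destruction is proportional across marks, and money spent on account of destroyed tokens inherits their mark. Write the number of tokens marked $k$ as $u_kc_kx_k^*$. Then $u_k$ never decreases, and all these tokens are held within distance $\beta$ of $k$.

Suppose that $k$ is non-full and $p_k>0$. Then $k\in N_1(S)$, so every holder $i$ of tokens marked $k$ is active and has $\gamma_i\le c_k$. These tokens therefore contribute at least $u_kx_k^*$ to $Q$. This has two consequences.

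First, $\sum_{k\text{ non-full}}p_ku_k\le Q\le2Z$. So the non-full ISPs with $u_k\ge4$ account for at most half of $Z$.

Second, put $\xi=\Delta p_k/(c_kx_k^*)\le1$. Each destroyed token is replaced by two, so $u_k$ increases by at least

$$\frac{\Delta u_kx_k^*+\Delta\zeta p_k}{c_kx_k^*}\ge\xi(u_k+\zeta).$$

Thus $u_k+\zeta$ grows by a factor of at least $1+\xi\ge2^\xi$. Over the steps that begin with $k$ non-full and $u_k<4$, the sum of $\xi$ is therefore at most $1+\log_2(1+4/\zeta)$.

Adding the three cases gives

$$\tfrac12\sum\Delta Z\le C_{Avg}+\big(2+\log_2(1+4/\zeta)\big)C_{Max}.$$

The theorem follows from Lemmas 2 and 3. □

We now show that the dependence on $\alpha\eta$ cannot be improved.

**Theorem 5:** Let $\alpha\ge1$ and $\eta\ge0$. If $h\ge1$ is an integer with $\eta\lceil\alpha\rceil2^{h+2}\le1$, then $\rho(\alpha,\eta)\ge h/8$.

*Proof:* Take a complete binary tree of height $h$, and subdivide each edge into $\ell=\lceil\alpha\rceil$ edges of length 1. Place a region and an ISP of capacity 1 at every vertex. Then $m\le\ell2^{h+1}$, so $\eta m\le1/2$. The leaves have MAX contracts of price 1. With $K=mh$, the vertices at depths in $[t\ell,(t+1)\ell)$ have AVG contracts of price $K^{-t}$, for $0\le t<h$.

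Choose a uniformly random path from the root to a leaf. Let $\mathcal T_t$ be the subtree rooted at its vertex of depth $t\ell$. For $t=1,\dots,h$, phase $t$ lasts $K^{t-1}$ intervals. In each of them, every non-leaf vertex of $\mathcal T_t$ has one unit of demand, and the root of $\mathcal T_t$ has one additional unit.

An offline solution shifts one unit of demand by one edge at each vertex of the chosen path from the root of $\mathcal T_t$ down to the leaf. It serves everything else locally. It pays 1 for that leaf and at most $mK^{-t}K^{t-1}=1/h$ per phase for AVG traffic. Hence $C_{OPT}\le2$.

For an online algorithm, let $X_t$ be the sum of the thresholds in $\mathcal T_t$ at the end of phase $t$. Since $\eta m\le1/2$, the AVG ISPs in $\mathcal T_t$ leave at least $1/2$ of the demand to other ISPs in every interval of the phase. The only reachable ISPs outside $\mathcal T_t$ are among the $\ell$ vertices above its root, and have price $K^{-(t-1)}$. So the AVG bill of the phase is at least $(1/2-X_t)^+$.

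The next branch of the path is independent of the input so far. Hence the final thresholds in $\mathcal T_t\setminus\mathcal T_{t+1}$ have expected sum at least $\mathbb E[X_t]/2$, where $\mathcal T_{h+1}=\emptyset$. These sets are disjoint. The expected cost is therefore at least

$$\sum_{t=1}^h\mathbb E\big[(1/2-X_t)^++X_t/2\big]\ge h/4.\qquad□$$

Below stretch 3, the standard set cover construction applies.

**Theorem 6:** If $1\le\alpha<3$, then $\rho(\alpha,\eta)=\infty$ for every $\eta$.

*Proof:* Take a complete binary tree of height $h$. Create a region for each vertex, and a MAX ISP of price and capacity 1 for each leaf. A region is at distance 1 from the ISPs in its subtree and at distance 3 from the others. Two regions, or two ISPs, are at distance 2. This is a metric.

Present one unit of demand at the successive vertices of a random root-to-leaf path, one per interval. Then $C_{OPT}=1$. After each interval, the online thresholds in the current subtree sum to at least 1, and in expectation half of this sum lies in the branch that is abandoned next. The expected cost is at least $h/2$. □

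### C. An Online Algorithm Approaching $e/(e-1)$

Fix an integer $n\ge2$ and $0<\eta\le1$. Set

$$\delta=\frac{\eta}{8n(n+1)},\qquad\alpha=1+\frac{2n}\delta,\qquad\Delta_0=\frac{2^{-n}c_{\min}}{n(n+1)}.$$

For each shift $\nu\in\{0,\dots,n-1\}$ we define a buying rule. Algorithm $A_n$ runs the $n$ resulting algorithms separately and uses the average of their routings.

Fix $\nu$. For each $L=2^{\nu+ln}$ with $l$ an integer, the MAX ISPs with $L\le c_j<2^nL$ form a *band* with base $L$. We consider only nonempty bands.

The capacity of each MAX ISP $j$ is divided among *levels* $r=0,\dots,n$. The amount at level $r$ is $\mu(j,r)$, and initially all of $P_j$ is at level 0. Capacity at level $r$ has been bought to the extent

$$\phi_r=\frac{(1+1/n)^r-1}{e_n-1},\qquad\text{where }e_n=(1+1/n)^n.$$

That is, the reservation is $x_j=(1+\eta)\sum_r\phi_r\,\mu(j,r)$. Define the *remaining price*

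$$q(j,r)=c_j(n+1-r)/n.$$

In a band with base $L$, remaining prices lie between $q_{lo}=L/n$ and $q_{hi}=2^{n+1}L$. Note that $\ln(q_{hi}/q_{lo})\le2n$. A step does the following.

1) It gives each open ISP the price 0, each MAX ISP the price $c_j$, and each closed ISP a common price above all of these. It tentatively routes the demand of $S$ at minimum total price, with stretch 1 and capacities $P_j$. Let $y_j$ be the loads.

2) Separately for each band $B$, it moves these loads toward capacity of low remaining price. It chooses usages $0\le w(j,r)\le\mu(j,r)$ and transfers $\chi(j,k)\ge0$ between distinct ISPs of $B$ so as to minimize
$$\sum_{j,r}w(j,r)\ln q(j,r)+\delta\sum_{j,k}\chi(j,k)\,d(j,k)$$
subject to
$$\sum_rw(j,r)=y_j-\sum_k\chi(j,k)+\sum_k\chi(k,j)\qquad(j\in B).\tag{2}$$
Among optimal solutions it takes one of least total transfer.

3) For every $j$ and $r<n$, it promotes an amount $\Delta n\,w(j,r)/c_j$ of capacity from level $r$ to level $r+1$.

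The program in 2) is feasible because $y_j\le P_j$. The promotions are possible because $\Delta\le c_j/n$. Call a positive function $\theta$ on the set of all ISPs *smooth* if $\theta(j)\le e^{\delta d(j,k)}\theta(k)$ for all $j,k$.

**Lemma 7:** For each step and band there is a smooth $\theta$, with values in $[q_{lo},q_{hi}]$, such that

1. $w(j,r)>0$ implies $q(j,r)\le\theta(j)$;
2. $q(j,r)<\theta(j)$ implies $w(j,r)=\mu(j,r)$;
3. $\chi(j,k)>0$ implies $\theta(j)=e^{\delta d(j,k)}\theta(k)$.

Moreover, $w(j,r)>0$ only for $j\in N_\alpha(S)$.

*Proof:* Let $\psi_j$ be optimal dual variables for (2). Dual feasibility gives $\psi_j-\psi_k\le\delta d(j,k)$, and complementary slackness gives properties 1–3 for $e^\psi$.

No ISP both sends and receives transfers. Otherwise, shortcutting would lower the total transfer without raising the objective. So a sender $j$ uses less than $y_j\le P_j$, and has some level not fully used. This gives $e^{\psi_j}\le q_{hi}$. A receiver $k$ uses some capacity, so $e^{\psi_k}\ge q_{lo}$. Thus $\chi(j,k)>0$ implies

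$$q_{lo}\le e^{\psi_k}\le e^{\psi_j}\le q_{hi},$$

and hence $d(j,k)\le2n/\delta$. Senders have $y_j>0$, and every ISP with $y_j>0$ lies in $N_1(S)$. This proves the last assertion.

Extend $\psi$ to all ISPs by $\psi_k=\min_{j\in B}(\psi_j+\delta d(j,k))$, and obtain $\theta$ by truncating $e^\psi$ to $[q_{lo},q_{hi}]$. Truncation preserves smoothness and properties 1 and 2, and it does not affect the endpoints of transfers. □

Let $Y$ be the tentative load on closed ISPs. Define

$$W_B=\sum_{j\in B}\sum_{r<n}w(j,r),\qquad U=Y+\sum_BW_B.$$

**Lemma 8:** In each step, $b(S)\le2U/\eta$, and the step cost is at most $(1+\eta)\frac{e_n}{e_n-1}\Delta U$.

*Proof:* Let $D'=Y+\sum_{j,r}(1-\phi_r)w(j,r)$. Since $\phi_n=1$, we have $D'\le U$. The difference $b(S)-D'$ is the tentative load on open ISPs plus $\sum\phi_rw(j,r)$. By Lemma 7,

$$(1+\eta)(b(S)-D')\le V(S)<b(S).$$

Hence $D\le D'$ and $D'\ge\eta b(S)/2$. The money spent is

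$$(1+\eta)\Delta\sum_j\sum_{r<n}n(\phi_{r+1}-\phi_r)\,w(j,r).$$

Add $\Delta D'$ and use the identity $1-\phi_r+n(\phi_{r+1}-\phi_r)=e_n/(e_n-1)$. □

It remains to show that $\sum\Delta U$ is not much larger than $C_{OPT}$. Take a finite initial sequence of steps, numbered $s=1,\dots,N$ across intervals. Fix a band, and let $\theta_s$ be the function given by Lemma 7 in step $s$. Starting from $\lambda_N\equiv q_{lo}$, define backwards in time, at every ISP $j$,

$$G_s(j)=\min\Big\{1,\ (n+1)\Big(1-\frac{\lambda_s(j)}{\theta_s(j)}\Big)^+\Big\},\qquad\lambda_{s-1}(j)=\lambda_s(j)+\Delta_sG_s(j).$$

We will charge $\Delta_sG_s(j)$ per unit of traffic at $j$ in step $s$. The charges at $j$ add up to at most $\lambda_0(j)$.

**Lemma 9:** Each $\lambda_s$ is smooth and at most $q_{hi}$. If $G_s(j)>0$, then $\lambda_{s-1}(j)\le\theta_s(j)$. Further,

$$|G_s(j)-G_s(k)|\le2(n+1)\delta\,d(j,k),$$

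and $G_s(j)\ge G_s(k)$ whenever $\chi(j,k)>0$ in step $s$.

*Proof:* Write $\lambda_{s-1}(j)=F(\lambda_s(j),\theta_s(j))$. The function $F(\lambda,\theta)$ is nondecreasing in $\theta$. For $\theta\ge q_{lo}$ it is also nondecreasing in $\lambda$, because $\Delta_0(n+1)\le q_{lo}$. For $\kappa\ge1$ it satisfies $F(\kappa\lambda,\kappa\theta)\le\kappa F(\lambda,\theta)$. Taking $\kappa=e^{\delta d(j,k)}$ proves smoothness by backward induction.

If $\lambda<\theta$, then $F(\lambda,\theta)\le F(\theta,\theta)=\theta$. Otherwise $F(\lambda,\theta)=\lambda$. This proves both upper bounds on $\lambda$.

The value $G_s$ is a nonincreasing, $(n+1)$-Lipschitz function of $\ln(\lambda_s/\theta_s)$, and this logarithm is $2\delta$-Lipschitz in $d$. This gives the displayed inequality. Finally, if $\chi(j,k)>0$, then property 3 of Lemma 7 and the smoothness of $\lambda_s$ give $\lambda_s(j)/\theta_s(j)\le\lambda_s(k)/\theta_s(k)$. □

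**Lemma 10:** For each band $B$, with $W_B$ and $y_j$ evaluated in step $s$,

$$\sum_s\Delta_sW_B\le\sum_s\Delta_s\sum_{j\in B}y_jG_s(j)-\sum_{j\in B}P_j\big(\lambda_0(j)-(1+\tfrac1n)c_j\big)^+.$$

*Proof:* Let $\mu_s$ be the state after step $s$, and define

$$H_s=\sum_{j\in B}\sum_r\mu_s(j,r)\,\big(\lambda_s(j)-q(j,r)\big)^+.$$

Fix $s$ and a pair $(j,r)$. Abbreviate $\lambda=\lambda_s(j)$ and $\lambda'=\lambda_{s-1}(j)$, and drop the arguments of $q,w,\mu_{s-1},\theta_s$ and $G_s$. Put

$$\omega=\min\{1,\ n(q-\lambda)^+/c_j\}.$$

Promoting one unit of capacity lowers its remaining price by $c_j/n$, and so raises $(\lambda-q)^+$ by $(1-\omega)c_j/n$. Therefore

$$H_s-H_{s-1}=\Delta_s\sum_{j,\,r<n}w(1-\omega)-\sum_{j,r}\mu_{s-1}\big[(\lambda'-q)^+-(\lambda-q)^+\big].\tag{3}$$

We claim that every pair $(j,r)$ satisfies

$$\Delta_sw\,\omega+\mu_{s-1}\big[(\lambda'-q)^+-(\lambda-q)^+\big]\le\Delta_sw\,G_s.\tag{4}$$

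If $w>0$, then $q\le\theta_s$, so

$$\frac{n(q-\lambda)^+}{c_j}=\frac{nq}{c_j}\Big(1-\frac\lambda q\Big)^+\le(n+1)\Big(1-\frac\lambda{\theta_s}\Big)^+.$$

Thus $w\,\omega\le w\,G_s$, which proves (4) when the bracket is zero. If the bracket is positive, then $G_s>0$ and $q<\lambda'\le\theta_s$. Lemma 7 gives $w=\mu_{s-1}$. The bracket equals $\Delta_sG_s-(q-\lambda)^+$, while $\Delta_s\omega\le(q-\lambda)^+$ because $\Delta_s\le c_j/n$. So (4) holds in this case too.

Combining (3) and (4),

$$\Delta_sW_B\le H_s-H_{s-1}+\Delta_s\sum_{j,r}w(j,r)\,G_s(j).$$

By Lemma 9, transfers never lead to a larger value of $G_s$. So (2) bounds the last sum by $\sum_{j\in B}y_jG_s(j)$. Now sum over $s$. We have $H_N=0$, and $H_0$ is the subtracted term in the statement. □

**Theorem 11:** For $n\ge2$ and $0<\eta\le1$, algorithm $A_n$ has stretch $1+16n^2(n+1)/\eta$, headroom $\eta$, and competitive ratio at most

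$$(1+\eta)\cdot\frac{n+5}{n-1}\cdot\frac{e_n}{e_n-1}.$$

*Proof:* Fix the shift. We indicate the band by a superscript, and write $B(k)$ for the band of $k$ and $L_k$ for its base. Bands are ordered by their bases. In step $s$, define two functions $\Gamma$ and $\bar\Gamma$. Both are 0 at open ISPs and 1 at closed ISPs. At a MAX ISP $k$,

$$\Gamma(k)=G_s^{B(k)}(k),\qquad\bar\Gamma(k)=\sum_{B\le B(k)}G_s^B(k).$$

If the price of $j$ in the tentative routing is at most that of $k$, then

$$\Gamma(j)\le\bar\Gamma(k)+2(n+1)\delta\,d(j,k).\tag{5}$$

This is immediate if $j$ is open or $k$ is closed. Otherwise both are MAX ISPs with $B(j)\le B(k)$, and it follows from Lemma 9.

Apply Lemma 1 to the tentative routing, which leaves no demand unrouted. If a path goes from $j$ to $k$, then $y_k<y_k^*\le P_k$. The price of $j$ is then at most that of $k$, since otherwise shifting traffic along the path would give a cheaper routing. Apply (5) to each path, and also with $j=k$ to the common load $\min\{y_k,y_k^*\}$. By property 2 of Lemma 1,

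$$\sum_jy_j\Gamma(j)\le R+\sum_{k\text{ MAX}}x_k^*\,\bar\Gamma(k)+4(n+1)\delta\,b(S).\tag{6}$$

By Lemma 8 and the choice of $\delta$, the last term is at most $U/n$.

For a MAX ISP $k$, we have $\sum_s\Delta_sG_s^B(k)\le\lambda_0^B(k)$ for every band $B$. The values $q_{hi}$ of the bands below $B(k)$ sum to at most $2L_k/(1-2^{-n})$. So

$$\sum_s\Delta_s\bar\Gamma(k)\le\lambda_0^{B(k)}(k)+\frac{2L_k}{1-2^{-n}}.\tag{7}$$

Sum Lemma 10 over the bands, add $\sum\Delta Y$ to both sides, and apply (6) and (7). Since $x_k^*\le P_k$, we have $x_k^*\lambda-P_k(\lambda-q)^+\le x_k^*q$ for all $\lambda$ and $q$. Hence

$$\Big(1-\frac1n\Big)\sum\Delta U\le C_{Avg}+\sum_kx_k^*\Big[\Big(1+\frac1n\Big)c_k+\frac{2L_k}{1-2^{-n}}\Big].$$

In particular, the loops terminate for every shift. As the shift varies, $L_k$ takes each of the values $2^{\lfloor\log_2c_k\rfloor-l}$, $0\le l<n$, once. So the average of $2L_k/(1-2^{-n})$ is at most $4c_k/n$, and the average of $\sum\Delta U$ is at most $\frac{n+5}{n-1}C_{OPT}$. Lemmas 2 and 8 and the convexity of the cost complete the proof. □

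The limiting constant is optimal by the ski rental argument of [13] and [1]. We repeat it to show that stretch and headroom do not affect it.

**Theorem 12:** For all $\alpha$ and $\eta$, $\rho(\alpha,\eta)\ge e/(e-1)$.

*Proof:* Place at one point a region, a MAX ISP of integer price $p\ge2$, and an AVG ISP of price 1, both of capacity 1. Let $M=2p$. The demand is 1 in the first $k$ intervals and 0 afterwards. Let $x_t\le1$ be the threshold of a deterministic $\rho$-competitive algorithm after $t$ intervals of demand 1. For $k\le p$,

$$px_k+\sum_{t\le k}(1-x_t)\le\rho k.$$

The sequence $\bar x_k=(\rho-1)\big((\frac p{p-1})^k-1\big)$ satisfies these relations with equality, so $x_k\le\bar x_k$ by induction. For $k=2p$, the cost is at least

$$px_{2p}+p(1-x_{2p})+\sum_{t\le p}(1-\bar x_t)=p+\rho p-p\bar x_p.$$

This is at most $\rho p$, so $\bar x_p\ge1$. Let $p\to\infty$. □

We can now state the complete result.

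**Theorem 13:** If $1\le\alpha<3$ or $\eta=0$, then $\rho(\alpha,\eta)=\infty$. If $\alpha\ge3$ and $0<\eta\le1$, then $\rho(\alpha,\eta)=\Theta(\log(2+\frac1{\alpha\eta}))$. If in addition $\alpha\eta\ge1$, then

$$\frac e{e-1}\le\rho(\alpha,\eta)\le\frac e{e-1}+O\big((\alpha\eta)^{-1/4}\big).$$

All implied constants are absolute.

*Proof:* The first assertion follows from Theorems 5 and 6. The upper bound in the second follows from Theorem 4, since $g\ge\alpha/7$. For the lower bound, use Theorem 5 with $h=\lfloor\log_2\frac1{8\alpha\eta}\rfloor$ if this is positive, and Theorem 12 otherwise.

For the last upper bound, put $n=\lfloor(\alpha\eta/25)^{1/4}\rfloor$. If $n<2$, Theorem 4 suffices. Otherwise run $A_n$ with headroom $\eta/n$. Its stretch is at most $25n^4/\eta\le\alpha$, and its ratio is $\frac e{e-1}+O(1/n)$. □

## IV. Extensions

### A. Capacities That Never Bind

Suppose that every $P_j$ is at least the total demand of any interval. Then every routing respects the capacities, so Theorems 4 and 11 apply without actually using any headroom. A simpler rule also gives a small constant at the least possible stretch.

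**Theorem 14:** If capacities never bind, then for every $0<\epsilon\le1$ there is a deterministic $(2+\epsilon)$-competitive algorithm with stretch 3 and headroom 0.

*Proof:* Run the clock with $\alpha=3$, $\eta=0$ and $\Delta_0=\epsilon c_{\min}/3$. We place no limit on reservations, since loads cannot exceed capacities. In a step, each $i\in S$ spends $\Delta b(i)$ on a cheapest MAX ISP within distance 1, if there is one.

For a MAX ISP $k$ with $x_k^*>0$, let $u_k$ be the sum of $\Delta y_k^*/(c_kx_k^*)$ over the earlier steps. Attribute to $k$ the part $\Delta f^*(i,k)$ of the money spent by $i$. The money attributed to $k$ has bought at least $u_kx_k^*$ of reservation within distance 2 of $k$. Hence $V(S)\ge\sum_ky_k^*u_k$.

As $D>0$, no ISP in $N_1(S)$ is open. So $b(S)=R+\sum_{k\text{ MAX}}y_k^*$, and the step cost is at most

$$\Delta\big(2b(S)-V(S)\big)\le2\Delta R+\sum_{k\text{ MAX}}\Delta y_k^*(2-u_k).$$

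Each increment of $u_k$ is at most $\epsilon/3$. The terms for $k$ therefore sum to at most

$$c_kx_k^*\int_0^\infty(2+\epsilon/3-u)^+\,du\le(2+\epsilon)c_kx_k^*.$$

Since $2b(S)-V(S)\ge b(S)$, the loops terminate, and Lemma 2 completes the proof. □

### B. Capacities That May Not Be Exceeded

Theorem 5 rules out a constant ratio without headroom when all traffic must be served nearby. A constant ratio becomes possible if a small fraction of the traffic is exempt. We use Theorem 13 of [1]: for integral demands and capacities and no latency constraint, there is a randomized online algorithm that respects the capacities and is $\frac e{e-1}$-competitive.

**Corollary 15:** Suppose that demands and capacities are integral, and that some algorithm is $\rho$-competitive with stretch $\alpha$ and headroom $\eta$. Then there is a $(\rho+\frac e{e-1})$-competitive algorithm with headroom 0 that serves at least a fraction $1/(1+\eta)$ of each region's demand, in each interval, within distance $\alpha$.

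*Proof:* Scale the given algorithm's routing by $1/(1+\eta)$, obtaining loads $y_j\le P_j$. Run the algorithm of [1] on the total demand, obtaining loads $y_j'\le P_j$. Its benchmark is at most $C_{OPT}$, since for integral data the optimum without latency constraints is attained by an integral routing. The remaining traffic is $\sum_j(y_j'-y_j)$, so it fits into the amounts $(y_j'-y_j)^+$. The resulting load at $j$ is at most $\max\{y_j,y_j'\}$, and the cost is at most the sum of the two costs. □

### C. Unequal Latency Targets

If the targets of different regions are within a factor $\kappa$ of each other, we may run our algorithms with the largest target. The ratios are unchanged, and each region's own target is exceeded by a factor of at most $\kappa\alpha$. Some restriction on the targets is necessary.

**Theorem 16:** If regions may have arbitrary targets, then no fixed stretch $\alpha$ and headroom $\eta$ give a bounded competitive ratio.

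*Proof:* Use the tree and demands of Theorem 6 with a different metric. Two distinct leaves are at distance $(2\alpha)^t$ if their lowest common ancestor has height $t$. The region of a vertex of height $t$ is placed at any leaf below it and has target $(2\alpha)^t$. With or without stretch $\alpha$, it can use exactly the ISPs in its subtree. The lower bound $h/2$ follows as before. □

## V. Concluding Remarks

For MAX and AVG contracts with a common latency target in a metric, the best competitive ratio is determined, up to a constant factor, by the product of stretch and headroom once the stretch is at least 3. As this product grows, the ratio approaches that of pure cost optimization.

Several questions remain. The stretch in Theorem 11 is far too large for direct use, and we do not know the true rate of convergence to $e/(e-1)$. Nor do we know whether 2 is the best ratio at stretch 3 when capacities never bind. Polynomial-time versions of the algorithms would be valuable. Finally, our results do not cover committed information rates or $95^{th}$ percentile contracts, and it remains to combine these with a latency target.
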